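# The Iterative Spectral Method Is Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a dataset and two labelings, the Iterative Spectral Method (ISM) of Wu et al. searches for a clustering subspace by repeated eigendecomposition. It usually stops within ten iterations, and its theory is stated for large kernel bandwidths. We ask how long it can run, and show that ISM can execute any program. Its convergence is undecidable in a fixed dimension, however large the bandwidth. Under rounding errors and small random perturbations of the data, its termination remains PSPACE-hard and can take exponentially many iterations. Six points suffice to make it chaotic.

## 1 Introduction

A dataset can often be clustered in several ways, each visible in its own subspace. Kernel Dimension Alternative Clustering (KDAC) [2] looks for a subspace that supports a good clustering and carries little information about a given one. Its expensive step is a non-convex problem on the Stiefel manifold. Wu et al. [1] proposed the Iterative Spectral Method (ISM) for this step: form a matrix $\Phi(W)$ from the current subspace $W$, replace $W$ by the bottom eigenvectors of that matrix, and repeat.

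The reported speed of ISM rests on its iteration count $t_{ISM}$, observed to be below ten in general. The theory in [1] does not bound this count. It shows that the iterates have a convergent subsequence, and that a fixed point satisfies second order conditions if the bandwidth $\sigma$ is large enough. In this paper we ask: *how large can $t_{ISM}$ be, and does a large bandwidth control it?*

There is reason to expect a tame answer. The matrix $\Phi$ is the gradient of the objective with respect to $WW^T$, and for large $\sigma$ the objective is close to a polynomial of low degree. For quadratic objectives with a uniform eigengap, iterations of this kind either converge or alternate between two states [4, 5]. We show that ISM obeys no such rule.

**Our Contributions.**

- We prove that ISM, run from its own spectral initialization, simulates any counter machine at one instruction per iteration. It reaches the global optimum if the machine halts, and never converges otherwise. Hence *no computable function bounds* $t_{ISM}$ on the runs that converge.
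- We show that the simulation persists for all large $\sigma$ on arbitrarily well-separated clusters, with the default subspace dimension. It also survives the limit $\sigma=\infty$, so the two-state theorem for quadratic objectives fails without its uniform gap.
- We give a second simulation that tolerates inverse-polynomial errors in the data and in every iterate. It gives PSPACE-hardness and an *exponential smoothed lower bound*, for both spectral and random initialization.
- We show that on a regular hexagon ISM is an expanding circle map, which converges from only countably many starting points.

**Related Work.** Wu et al. [3] extend ISM to other kernels, again with a subsequence guarantee. ISM is a self-consistent field (SCF) iteration. For such iterations, Cai et al. [6] prove convergence under a sufficiently large eigengap, and [7, 8] give sharp local rates. The closest work on non-convergence concerns quadratic energies, where SCF is called the Roothaan algorithm. Cancès and Le Bris [4] explained its two-state oscillation. Levitt [5] proved that under a uniform gap it either converges or oscillates between two states. Ayral et al. [9] give recent explicit examples of non-convergence. Fractal convergence patterns have been observed numerically [10], and the related symmetric tensor power method can fail to converge [11]. NP-hardness results such as [12] concern the optimization problem rather than the iteration. To our knowledge, neither undecidability nor PSPACE-hardness was known for an SCF iteration.

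Hardness results do exist for other iterations. The $k$-means method can take exponential time [13] and is PSPACE-complete to predict [14]; see [16] for online gradient descent. Unlike ISM, $k$-means has polynomial smoothed complexity [15].

We borrow four standard tools:

- Minsky's counter machines [17];
- the storage of discrete data in real coordinates [18];
- error correction by a contracting map [19], for which we use McWeeny's polynomial $3x^2-2x^3$ [20];
- the Fourier representation of kernel statistics [21].

The new step is to make a symmetric eigenproblem, specified only through cluster labels, run a directed computation.

## 2 The Iterative Spectral Method (ISM)

Let $x_1,\dots,x_n\in\mathbb R^d$ be the data, with repetitions allowed. Let $Y$ be the indicator matrix of the given clustering. Let $U$ be that of the candidate clustering, with its $k$ columns scaled to unit length. For a novelty weight $\lambda\ge0$ and a positive diagonal matrix $D$, put

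$$\gamma=D^{-1/2}H(UU^T-\lambda YY^T)HD^{-1/2},\qquad H=I-\tfrac1n\mathbf 1\mathbf 1^T .$$

Write $\rho=\sigma^{-2}$, $A_{ij}=(x_i-x_j)(x_i-x_j)^T$ and $K_{ij}(W)=\exp(-\rho\operatorname{Tr}(W^TA_{ij}W)/2)$. The subspace step of KDAC is

$$\text{Minimize: } F(W)=-\sum_{i,j}\gamma_{ij}K_{ij}(W),\qquad\text{subject to: } W\in\mathbb R^{d\times q},\ W^TW=I. \tag{1}$$

**Updating W.** ISM iterates

$$W_{r+1}=\operatorname{eig}_{\min}\Phi(W_r),\qquad \Phi(W)=\rho\sum_{i,j}\gamma_{ij}K_{ij}(W)A_{ij},$$

where $\operatorname{eig}_{\min}$ returns eigenvectors for the $q$ smallest eigenvalues.

**Initializing W and D.** The spectral initialization of [1] is $W_0=\operatorname{eig}_{\min}\Phi(0)$, which we compute with $D=I$. The degree matrix $D=\operatorname{diag}(K(W_0)\mathbf 1)$ is then formed and held fixed during the run.

**Stopping.** ISM *converges* if the projectors $P_r=W_rW_r^T$ do. We let $t_{ISM}$ be the least $r$ with $\|P_{r+1}-P_r\|\le1/2$ in operator norm. A smaller tolerance can only lengthen the run. When $q=1$, we identify a unit vector with its negative.

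## 3 Programming ISM

We first describe how to write a program into the labels. Call $f(\xi)=\sum_x\mu(x)e^{i\xi^Tx}$ a *channel* if $\mu$ is rational-valued, has finite support in $\mathbb Z^d$, and $f(0)=0$. Write $S_a=\sin\xi_a$. A nonempty product of an even number of the $S_a$ is a channel, and so is $i$ times a product of an odd number. Rational combinations of channels are channels, as is a channel times $\cos\xi_a$.

Given channels $f_1,\dots,f_c$, scale their coefficients $\mu_1,\dots,\mu_c$ by a common factor to make them integers. Choose a finitely supported integer function $\nu\ge\max_a|\mu_a|$. Form $k=2c$ clusters, where cluster $(a,\pm)$ contains $\nu(x)\pm\mu_a(x)$ copies of $x$, and let $U$ be this clustering. Define

$$G=\sum_a|f_a|^2,\qquad \Psi(w)=\frac{\sigma^2}{2}\,\mathbb E\,(\nabla^2G)(tw),\qquad t\sim N(0,\rho).$$

**Lemma 1.** *The clusters have equal size. If $q=1$, $\lambda=0$ and $D$ is a multiple of $I$, then for some $c_0>0$ and all $w\in\mathbb R^d$,*

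$$F(w)=-c_0\,\mathbb E\,G(tw),\qquad \Phi(w)=-2c_0\rho^2\,\Psi(w).$$

*A channel $f$ that vanishes on the line $\mathbb Rw$ contributes the Gram matrix $\sigma^2\,\mathbb E\operatorname{Re}[\nabla f\,\nabla f^*](tw)$ to $\Psi(w)$.*

The proof is in Appendix A. Thus ISM maps $w$ to the top eigenvector of $\Psi(w)$.

### 3.1 Undecidability of Convergence

A two-counter machine has finitely many states, including $s_{\rm start}\neq s_{\rm halt}$, and counters $c_1,c_2\in\{0,1,\dots\}$. Each state other than $s_{\rm halt}$ is of one of two kinds:

- It has one outgoing transition, which increments a counter or does nothing.
- It tests a counter $c_j$. It takes a *zero branch* if $c_j=0$, and otherwise a second branch that decrements $c_j$.

By inserting idle states, we assume that there are no loops and that any two states are joined by at most one transition, regardless of direction. There is a fixed such machine whose halting problem, with the initial counters as input, is undecidable [17].

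**Theorem 1.** *Given a two-counter machine $M$, an input, and a rational $\alpha\in[0,1/5]$, one can compute an integer dataset with clusterings $U$ and $Y$, where $d$ and $k$ depend only on $M$. It has two coordinate vectors $e_{\rm in},e_{\rm out}$ such that the following hold for $q=1$, every $\lambda\ge0$, and every $\sigma\ge1$ with $\alpha\sigma\le1/5$.*

1. *$W_0=e_{\rm in}$ is a spectral initialization, and the only one if $\alpha>0$. The smallest eigenvalue of every $\Phi(W_r)$ is simple.*
2. *If $M$ halts after $T$ steps, then $t_{ISM}=T+2$. From then on $W_r=e_{\rm out}$, the unique global minimizer of (1).*
3. *If $M$ does not halt, then $W_{r+1}\perp W_r$ for all $r$.*

*Proof.* We give the construction and then three lemmas, which are proved in the appendices.

Give each state $s$ a *block* of four coordinates: a marker $s\circ$ and registers $s0,s1,s2$. Add two one-coordinate blocks, in and out. For a transition $\tau:s\to s'$, let $m_{\tau j}$ be $1/2$ if $\tau$ increments $c_j$, $2$ if it decrements $c_j$, and $1$ otherwise. In particular $m_{\tau0}=1$. Use the channels

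$$f_\tau=S_{s\circ}S_{s'\circ}+\frac1{30}\sum_{j=0}^2m_{\tau j}S_{sj}S_{s'j},\qquad
g_\tau=\begin{cases}\frac12S_{sj}S_{s'\circ}&\text{if $\tau$ is a zero branch for }c_j,\\[2pt] \frac13S_{s0}S_{s'\circ}&\text{otherwise,}\end{cases}$$

$$f_{\rm out}=2S_{s_{\rm halt}\circ}S_{\rm out},\qquad g_{\rm out}=LS_{\rm out}^2,$$

each multiplied by $\cos\xi_{\rm in}$. The integer $L$ is fixed in Appendix C. Let $v=(1,\frac1{10},\frac{2^{-c_1}}{10},\frac{2^{-c_2}}{10})$ on the block of $s_{\rm start}$, where $(c_1,c_2)$ is the input, and add

$$f_{\rm in}=\tfrac12S_{\rm in}\sum_av_aS_a,\qquad g_{\rm in}=i\alpha S_{\rm in}.$$

All coefficients are supported on $x_{\rm in}=\pm1$. Choose $\nu$ supported there too, and invariant under flipping $x_{\rm in}$. Then the degree matrix at $e_{\rm in}$ is a multiple of $I$, so Lemma 1 applies when $\lambda=0$.

Say that a unit vector $w$ *encodes* the configuration $(s,c_1,c_2)$ if it is supported on the block of $s$, its entries $w_\circ,w_0,w_1,w_2$ there are positive, and

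$$w_0\le\frac1{10},\qquad \Big|\log\frac{2^{c_j}w_j}{w_0}\Big|\le\frac1{20}-2w_0^2\quad(j=1,2). \tag{2}$$

At such a vector, the blocks of all neighboring states have the same top eigenvalue to leading order, whether they lie ahead or behind. The channels $g_\tau$ break this tie in favor of the correct successor. The channels $f_\tau$ update the counters and shrink all registers, which makes the nonlinear errors summable.

**Lemma 2.** *If $w$ encodes a configuration with $s\ne s_{\rm halt}$, the top eigenvalue of $\Psi(w)$ is simple and positive, and its eigenvector encodes the next configuration.*

The next lemma treats the two ends of the computation.

**Lemma 3.** *We have $\Psi(0)=\alpha^2\sigma^2e_{\rm in}e_{\rm in}^T$. The top eigenvector of $\Psi(e_{\rm in})$ encodes the initial configuration. The top eigenvector of $\Psi(w)$ is $e_{\rm out}$ if $w$ encodes a halting configuration or $w=e_{\rm out}$. These top eigenvalues are simple and positive. Moreover, $\pm e_{\rm out}$ are the only maximizers of $\mathbb E\,G(tw)$ on the unit ball.*

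This proves the theorem for $\lambda=0$. To supply $Y$, add a coordinate $*$, place $k$ copies of the dataset at $x_*=1,\dots,k$, and let $Y$ record the copy. The degree matrix remains a multiple of $I$.

**Lemma 4.** *Let $\lambda\geq0$. For $w\perp e_*$, the new $\Phi(w)$ is the direct sum of a positive multiple of the old one and a nonnegative entry at $*$. The unique minimizer of (1) is still $e_{\rm out}$.*

ISM therefore never selects the new coordinate. Consecutive iterates lie in different blocks until $e_{\rm out}$ is reached, and the theorem follows. ∎

Applying Theorem 1 to a machine with undecidable halting problem gives the following.

**Corollary 1.** *There are absolute constants $d$ and $k$ such that, for each fixed $\sigma\ge1$ and $\lambda\geq0$, it is undecidable whether ISM converges from its spectral initialization. No computable function of $n$ bounds $t_{ISM}$ on the runs that converge.*

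With $\alpha=0$, one dataset serves for all $\sigma\geq1$. With $\alpha>0$, some upper bound on $\sigma$ is unavoidable. Indeed, $\sigma^2\Phi(W)$ is $O(\rho)$-Lipschitz in $WW^T$, so a gap after the $q$-th eigenvalue of $\sigma^2\Phi(0)$ makes ISM a contraction for large $\sigma$, as in [6].

However, the default choice in [1, 3] is $q=k$. For $\lambda=0$, $D=I$ and $d>k$, that gap is *always* zero, because $\Phi(0)$ is negative semidefinite of rank at most $k-1$. In this case even a perfect clustering does not help.

**Theorem 2.** *For every machine $M$, input, and $R>0$, there is a dataset of $k$ equal clusters, each of diameter at most $5$ and pairwise at distance at least $R$, with the following property. Let $U$ be this clustering, $\lambda=0$ and $q=k$. For one of the spectral initializations and all sufficiently large $\sigma$, ISM converges if and only if $M$ halts.*

The proof is in Appendix E. The construction also passes to the limit $\sigma=\infty$. For an energy $\mathcal E$, the Roothaan algorithm on rank-one projectors is $w\mapsto\operatorname{eig}_{\min}\nabla\mathcal E(ww^T)$.

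**Corollary 2.** *In a fixed dimension, convergence of the Roothaan algorithm for a rational quadratic form $\mathcal E$ is undecidable, even if every selected eigenvalue is simple. For each $m\ge3$, there is such a run, in some dimension, with exactly $m$ accumulation points.*

*Proof.* Take $\alpha=0$, and let $G_4$ be the quartic obtained from $G$ by replacing $S_a$ with $\xi_a$ and $\cos\xi_{\rm in}$ with $1$. Let $\mathcal G$ be its symmetric coefficient tensor and put $\mathcal E(P)=-3\sum\mathcal G_{abcd}P_{ab}P_{cd}$. Then $-\nabla\mathcal E(ww^T)=\frac12\nabla^2G_4(w)$, which is $\Psi(w)$ at $\rho=0$. The eigenvector arguments in Appendices B and C apply unchanged with $\kappa(x,y)=xy$.

For the second claim, use a cycle of $m$ idle states. The registers tend to zero by Appendix B, so the iterates accumulate exactly at the $m$ markers. ∎

### 3.2 Hardness under Perturbation and Rounding

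Theorem 1 uses exact arithmetic and eigengaps that tend to zero. We now give a simulation in which $\Phi$ stays close to rank one and errors are corrected as they occur.

Let $C:\{0,1\}^N\to\{0,1\}^N$ be a circuit with $|C|$ wires, arranged in a cycle of layers $B_0,\dots,B_{m-1}$ with $m\ge3$. Each wire is a Boolean function of at most two wires of the preceding layer. Layer $B_0$ holds the $N$ bits, $B_1$ is a copy of it, and one trip around the cycle applies $C$. Call the first bit the *flag*. For an input $z$, let $T\le\infty$ be the least $j$ such that $C^j(z)$ has flag $1$. Deciding whether $T<\infty$ is PSPACE-complete, since $C$ can be the step function of a space-bounded Turing machine.

**Theorem 3.** *Given $C$, $z$ and an integer $\bar\sigma\ge1$, one can construct in polynomial time two equal clusters of $O(|C|)$ points of norm at most $10$, in dimension $O(|C|)$, and a number $\eta\ge(|C|\bar\sigma)^{-O(1)}$, with the following property.*

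*Append any number of zero features, and move each point by at most $\eta$. Run ISM from the spectral initialization with $q=1$, $\lambda=0$ and any $\sigma\in[1,\bar\sigma]$, replacing every computed iterate by an arbitrary unit vector within $\eta$ of it. Then $t_{ISM}=mT+2$.*

*Proof.* Give each layer one coordinate per wire and one reference coordinate, and add the blocks in and out. Let $B^+$ be the layer after $B$, except that $B_0^+=B_1\cup\{{\rm out}\}$ and $\{{\rm out}\}^+=\emptyset$.

A *pattern* is either $e_{\rm out}$, or a $0/1$ vector $b$ supported on one layer with reference coordinate $1$. Its successor $b'$ is the pattern computed in the next layer, with two exceptions: the successor is $e_{\rm out}$ if $b=e_{\rm out}$, or if $b$ lies in $B_0$ and has flag $1$.

For $b$ in a layer $B$, each coordinate of $b'$ in $B^+$ is a Boolean function of at most two wires $x,y$. Let $g$ be its multilinear polynomial, let $u$ be the reference coordinate of $B$, and put $h(x)=3x^2-2x^3$. The sextic forms $u^6g(h(x/u),h(y/u))$ define a map $Q^B:\mathbb R^B\to\mathbb R^{B^+}$. Since $h$ fixes $0$ and $1$ with zero derivative, for every pattern $b$ in $B$,

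$$Q^B-u^6b'\ \text{ and its derivative vanish on the line }\mathbb Rb. \tag{3}$$

Let $p(x)=\sum_B\langle x_{B^+},Q^B(x_B)\rangle$, summed over the layers. Let $b_0$ be the pattern of $z$, and write $S=(S_a)_a$. Apply Lemma 1 to the single channel

$$f=\cos\xi_{\rm in}\,\big(S_{\rm out}^2+i\,p(S)\big)+S_{\rm in}\langle b_0,S\rangle ,$$

with $\nu$ supported on $x_{\rm in}=\pm1$ and symmetric in $x_{\rm in}$. There are $O(|C|)$ monomials of bounded degree with bounded integer coefficients, so $O(|C|)$ points suffice.

Now multiply the in coordinate of every point by $\varepsilon$, and call the resulting matrix $\Psi_\varepsilon$. For $\varepsilon=0$ we have $G=S_{\rm out}^4+p(S)^2$. The next lemma, proved in Appendix F, says that only errors lying ahead of the computation propagate to first order, and that they land behind it.

**Lemma 5.** *There is $K=(|C|\bar\sigma)^{O(1)}$, $K\ge5$, with the following property. Let $b$ be a pattern in block $B$, and let $w=b/|b|+e$ be a unit vector with $|e|\le1/K$. Let $\Delta$ be symmetric with $\|\Delta\|\le\eta_0\le1/K$. If a unit vector $w'$ is within $\eta_0$ of the top eigenvector of $\Psi_0(w)+\Delta$, then $\pm w'=b'/|b'|+e'$ with*

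$$|e'|\le K\big(|e_{B^+}|+|e|^2+\eta_0\big),\qquad |e'_{B^c}|\le K\big(|e|^2+\eta_0\big).$$

Set $\eta_0=1/(16K^4)$. Since $m\ge3$, the blocks that follow the block of $b'$ are disjoint from $B$. Hence each step preserves the bounds

$$|e_{B^+}|\le2K\eta_0,\qquad |e|\le4K^2\eta_0\le0.01. \tag{4}$$

It remains to start the run. Translate one cluster by $\varepsilon^3e_{\rm in}$. This is the final dataset, and we set $\eta=\varepsilon^9$. In what follows, $O(\cdot)$ hides factors polynomial in $|C|\bar\sigma$. The matrix $\Phi$ is $O(1)$-Lipschitz in the points, in $w$, and in the relative degrees, whatever the ambient dimension.

The cluster means were equal before the translation, because $\nabla f(0)=0$. After it, $\Phi(0)=-c\,\varepsilon^6e_{\rm in}e_{\rm in}^T$ with $c>0$ and $1/c=O(1)$. So on the perturbed data $|W_0-e_{\rm in}|=O(\varepsilon^3)$, and the degrees are equal up to relative error $O(\varepsilon^3)$. The matrix that ISM uses, suitably scaled, is therefore within $O(\varepsilon^3)$ of $\Psi_\varepsilon$ and within $O(\varepsilon)$ of $\Psi_0$.

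By Lemma 1, $\Psi_\varepsilon(e_{\rm in})=\sigma^2\,\mathbb E\sin^2(\varepsilon t)\,b_0b_0^T$, whose gap is at least $\varepsilon^2/3$. Thus $W_1$ is within $O(\varepsilon)$ of $b_0/|b_0|$. Choose $\varepsilon$ inverse polynomial so that all these errors are below $\eta_0$. By (4), the iterates then track the patterns forever, and they reach $e_{\rm out}$ at $r=mT+2$. ∎

**Corollary 3.** *Fix $\sigma\ge1$.*

1. *Deciding whether ISM stops is PSPACE-hard, also for implementations accurate only to a suitable inverse polynomial.*
2. *There are datasets of $n$ points of norm at most $10$, in dimension $n^{O(1)}$, on which $2^{\Omega(n)}\le t_{ISM}<\infty$ with probability $1-o(1)$ after independent Gaussian noise of variance $n^{-O(1)}$ is added to all entries. This holds for both spectral and uniformly random initialization.*

*Proof.* Part 1 is immediate. For part 2, let $C$ be one step of a Turing machine that counts in binary on $N$ cells and raises the flag on overflow. Each cell is updated from its neighbors, so $|C|=O(N)$, while $T=2^{\Omega(N)}$. By Markov's inequality, noise of small enough inverse-polynomial variance moves every point by at most $\eta$ with probability $1-o(1)$.

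For random initialization, pad the dimension from $d$ to $\lceil nd/\eta^2\rceil$. With probability at least $1-1/n$, the projection of $W_0$ on the original coordinates has norm at most $\eta$. Then all $W_0^Tx_i$ are $O(\eta)$, so the degrees are nearly equal and $\Phi(W_0)$ is within $O(\eta)$ of $\Phi(0)$. The proof above applies with $W_1$ in place of $W_0$. ∎

## 4 A Six-Point Example

Non-convergence does not require a large construction. Let $x_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ and $\ell_j=(-1)^j$ for $j=0,\dots,5$, and let $\gamma=c\,\ell\ell^T$ with $c\neq0$. This is the matrix obtained when $U$ and $Y$ are both the alternating clustering, $\lambda\ne1/3$, and $D$ is the degree matrix of the unprojected data.

**Theorem 4.** *For $q=1$ and all sufficiently large $\sigma$, ISM is an analytic expanding map of degree $-2$ on the circle of lines. It converges from only countably many starting points, and almost every orbit is dense. For each such $\sigma$, the same holds for all nearby data and $\gamma$.*

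*Proof.* Identify $\xi$ with $z=\xi_1+i\xi_2$. Then

$$f(\xi)=\sum_j\ell_je^{i\xi^Tx_j}=-\tfrac i4\operatorname{Re}z^3+O(|z|^5).$$

The identities of Lemma 1 do not use integrality. So $\sigma^2\Psi(w)$ is analytic in $(\rho,w)$, and at $\rho=0$ it is a positive multiple of the Hessian of $(\operatorname{Re}z^3)^2$ at $w$.

Represent the line through a unit $z$ by $u=z^2$. The top eigenline of the Hessian of a real function $\varphi$ is then the phase of $\varphi_{11}-\varphi_{22}+2i\varphi_{12}=4\partial_{\bar z}^2\varphi$. On the unit circle,

$$4\partial_{\bar z}^2(\operatorname{Re}z^3)^2=12z^3\bar z+30\bar z^4=6(2u+5u^{-2}).$$

This never vanishes and has winding number $-2$. The derivative of its argument with respect to $\arg u$ is

$$1-\operatorname{Re}\frac{15}{5+2u^3}\in\Big[-4,-\frac87\Big].$$

For $c<0$, ISM selects the other eigenline, which composes the map with $u\mapsto-u$. Non-vanishing, degree and expansion persist under $C^1$-small perturbations. They therefore hold for large $\sigma$ and for nearby data.

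The map has finitely many fixed points, all repelling, so a convergent orbit must land on one exactly. There are countably many such orbits. Finally, a $C^2$ expanding circle map has an ergodic invariant measure with positive density [22], so almost every orbit is dense. ∎

## 5 Conclusions

We have shown that cluster labels can program ISM. Neither a large bandwidth, nor well-separated clusters, nor a well-conditioned eigenproblem, nor small random noise guarantees a short run. The guarantees of [1] concern fixed points and are unaffected. An explanation of the observed speed of ISM must use further properties of the data.

Our instances are worst-case, and our results concern the undamped subspace step. Corollary 2 concerns general quadratic energies, not those of Coulomb systems. We stop on changes in $W$, as in [1]. The variant in [3] stops when the eigenvalues settle. On the non-halting runs of Theorem 1 it does stop, but at a point with $F=0$, the worst possible value when $\lambda=0$. Whether convergence remains undecidable under a uniform eigengap is open.

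## Appendix A. Proof for Lemma 1

Each $\mu_a$ sums to zero, so every cluster has $\sum_x\nu(x)$ points. The whole dataset has multiplicity function $k\nu$. Hence the centered indicator of cluster $(a,\pm)$, summed over all copies of $x$, equals $\pm\mu_a(x)$. It follows that

$$\sum_{j,l}\gamma_{jl}\,e^{i\xi^T(x_j-x_l)}=c_0G(\xi)$$

for some $c_0>0$. Since $K_{jl}(w)=\mathbb E\,e^{itw^T(x_j-x_l)}$, setting $\xi=tw$ and averaging gives the formula for $F$. Differentiating twice before averaging gives the formula for $\Phi$. Finally, $\frac12\nabla^2|f|^2=\operatorname{Re}[\nabla f\,\nabla f^*+\bar f\,\nabla^2f]$, which gives the last claim. ∎

## Appendix B. Proof for Lemma 2

For $x,y\in(0,1]$, define

$$\kappa(x,y)=\sigma^2\,\mathbb E\sin(tx)\sin(ty)=\sigma^2e^{-\rho(x^2+y^2)/2}\sinh(\rho xy).$$

Since $\rho\le1$ and $1\le\sinh(z)/z\le e^{z^2/6}$,

$$\kappa(x,y)=xy\,e^{-\rho y^2/2}\,\omega\quad\text{for some }\omega\in[e^{-x^2/2},1]. \tag{5}$$

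In particular $x^2e^{-x^2}\le\kappa(x,x)\le x^2$.

Put $\delta=w_0$, $\zeta=\delta/10$ and $a=\kappa(w_\circ,w_\circ)$. By (2), $w_j\le1.1\,\delta$ for $j=0,1,2$. Thus $w_\circ^2\ge0.96$, $a>1/3$, and $\kappa(w_j,w_j)\ge0.98\,w_j^2$.

**Block structure.** Apart from $g_{\rm in}$ and $g_{\rm out}$, each channel joins two blocks and vanishes on every single block. Its gradient at $tw$ is zero unless it joins the current block to another one, and is then supported on that other block. The factor $\cos\xi_{\rm in}$ does not change these gradients. The channel $g_{\rm out}$ contributes nothing unless the current block is out. The channel $g_{\rm in}$ contributes only $\alpha^2\sigma^2\,\mathbb E\cos(2tw_{\rm in})\le1/25$, to the in entry.

Hence $\Psi(w)$ is block diagonal. Its only nonzero blocks are in and the neighbors of $s$, and each neighbor receives the contribution of a single transition. The in entry is at most $|v|^2/4+1/25<0.3$.

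For a transition $\tau$ that enters or leaves $s$, the channel $f_\tau$ contributes the Gram matrix $N_\tau$ of the four random variables

$$\sigma\sin(tw_\circ),\qquad \tfrac1{30}m_{\tau j}\,\sigma\sin(tw_j)\quad(j=0,1,2).$$

Its marker entry is $a$. Its other diagonal entries sum to at most $(1+1.21+4.84)\delta^2/900\le\zeta^2$.

**Incoming transitions.** Here $g_\tau$ adds at most $a/4$ to one diagonal register entry. On a unit vector with marker part $x$ and register part $y$, the quadratic form of the block is at most

$$(\sqrt a|x|+\zeta|y|)^2+\tfrac a4|y|^2\le a+2\zeta^2=a+0.02\,\delta^2.$$

We used $2\sqrt a\,\zeta|x||y|\le2\zeta^2x^2+\frac a2|y|^2$.

**Outgoing transitions.** Here $g_\tau$ adds a number $\beta_\tau$ to the marker entry. The block is positive semidefinite, so its top eigenvalue lies between that entry and the trace, that is, in

$$[\,a+\beta_\tau,\ a+\beta_\tau+0.01\,\delta^2\,].$$

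By (2) and (5), there are three cases:

- If $\tau$ is not a zero branch, then $0.108\,\delta^2\le\beta_\tau\le0.112\,\delta^2$.
- If $\tau$ is a zero branch and $c_j=0$, then $w_j\ge0.95\,\delta$, so $\beta_\tau\ge0.22\,\delta^2$.
- If $\tau$ is a zero branch and $c_j\ge1$, then $w_j\le0.55\,\delta$, so $\beta_\tau\le0.076\,\delta^2$.

The transition $\tau$ that the machine takes therefore has a top eigenvalue $\theta\geq a$ strictly larger than that of every other block.

**The eigenvector.** The winning block has positive entries. By Perron's theorem, $\theta$ is simple, with a positive eigenvector $(1,y_0,y_1,y_2)$. The register rows read

$$\theta y_j=\frac{m_{\tau j}}{30}\Big[\kappa(w_j,w_\circ)+\sum_l\frac{m_{\tau l}}{30}\kappa(w_j,w_l)\,y_l\Big].$$

By (5), $y_j=\Lambda\,m_{\tau j}w_j\omega_j$, where $\Lambda>0$ does not depend on $j$ and $\omega_j\in[e^{-\delta^2},1]$. So, with the updated counters, the logarithm in (2) changes by at most $\delta^2$.

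The same rows and the Cauchy–Schwarz inequality give $\theta|y|\le\sqrt a\,\zeta+\zeta^2|y|$. Hence $|y|\le2\zeta$, and after normalization the new value $\delta'$ of $w_0$ is at most $\delta/5$. Since $\frac1{20}-\delta^2\le\frac1{20}-2\delta'^2$, condition (2) holds for the next configuration. ∎

## Appendix C. Proof for Lemma 3

For each channel other than $g_{\rm in}$ and $g_{\rm out}$, take the square of the sum of its displayed coefficients. Let $\Gamma$ be the sum of these squares, and fix an integer $L$ with $L^2>16(3\Gamma+1)$. Since $\Gamma\ge4$, we have $L^2>200$.

At $\xi=0$ all channels vanish and only $g_{\rm in}$ has a nonzero gradient. This gives $\Psi(0)$. The block structure of Appendix B gives the next three claims.

- At $w=e_{\rm in}$, the start block is $\frac14\kappa(1,1)vv^T$, with eigenvalue at least $1/(4e)>1/25$. The vector $v/|v|$ satisfies (2).
- At a halting configuration, the out entry is $4a$. This exceeds the bounds for the in entry and for incoming transitions.
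- At $w=e_{\rm out}$, the matrix is diagonal. The out entry is $L^2\sigma^2(e^{-2\rho}-e^{-8\rho})\ge L^2/8$, and every other entry is at most $4$.

In the last case we used $\sin^4x=\frac38-\frac12\cos2x+\frac18\cos4x$, together with $e^{-2z}-e^{-8z}\ge z/8$ on $[0,1]$.

For optimality, let $|w|\le1$, $u=w_{\rm out}^2$ and $\phi(u)=\sigma^2\,\mathbb E\sin^4(t\sqrt u)$. For $a\ne b$ we have $|\sin(tw_a)\sin(tw_b)|\le t^2\sqrt{1-u}$. Since $\mathbb Et^4=3\rho^2$ and $\alpha^2\le\rho$,

$$\sigma^2\,\mathbb E\,G(tw)\le L^2\phi(u)+(3\Gamma+1)\rho(1-u),$$

with equality at $e_{\rm out}$. Also $\phi'(u)=e^{-2\rho u}-e^{-8\rho u}\ge\rho u/8$, so $\phi(1)-\phi(u)\ge\rho(1-u)/16$. By the choice of $L$, the maximum is attained only at $u=1$. ∎

## Appendix D. Proof for Lemma 4

Let $l,l'$ index the copies. Up to positive constants, the $Y$-part of $\gamma$ is $-\lambda y_{ll'}$, where $y_{ll'}=\mathbf 1_{l=l'}-1/k$. The $U$-part does not depend on $l,l'$, and neither does $K(w)$ when $w\perp e_*$. Summing over $l,l'$,

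$$\sum y_{ll'}=\sum(l-l')=\sum y_{ll'}(l-l')=0,\qquad \sum y_{ll'}(l-l')^2<0.$$

The three equalities show that $Y$ does not affect the old block and that the off-diagonal block vanishes. The inequality shows that $Y$ contributes nonnegatively to the $*$ entry. So does $U$, because $HUU^TH$ and $K(w)$ are positive semidefinite.

Now let $w=(\tilde w,w_*)$ be any unit vector, and let $\chi$ be the characteristic function of $x_*$. The $U$-part of $-F(w)$ is a positive multiple of

$$\mathbb E\big[G(t\tilde w)\,|\chi(tw_*)|^2\big]\le\mathbb E\,G(t\tilde w),$$

and the $Y$-part is at most zero. Both bounds are equalities when $w_*=0$. Lemma 3 completes the proof. ∎

## Appendix E. Proof for Theorem 2

Use the channels of Theorem 1 with $\alpha=0$, without the coordinate $*$. Choose $\nu$ supported on $\{x_{\rm in}=\pm1,\ |x|^2\le5\}$, invariant under all sign changes and under all permutations of the coordinates other than in. By adding mass at $\pm e_{\rm in}$, arrange that those coordinates have mean square at most $1$. All channels are even, so every cluster is invariant under $x\mapsto-x$.

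Append to each point of cluster $c$ the $c$-th vertex of a regular simplex in $\mathbb R^{k-1}$ with edge length $R$. Let $V$ be an orthonormal basis of the new coordinates, and consider $W=[V,w]$. Up to a positive factor, $\gamma_{ij}=\mathbf 1_{c=c'}-1/k$, where $c,c'$ are the clusters of $i,j$.

By central symmetry, $\Phi(0)$ and $\Phi(W)$ have no entries joining old and new coordinates. The new block of $\Phi(0)$ is negative definite and its old block is zero. So $[V,e_{\rm in}]$ is a spectral initialization. Its degree matrix is a multiple of $I$, because half of each cluster has $x_{\rm in}=1$.

Put $\beta=e^{-\rho R^2/2}$ and $b=(1-\beta)(1-1/k)=O(\rho)$. Then

$$\gamma_{ij}K_{ij}(W)=\big[(\beta+b)\gamma_{ij}+b/k\big]K_{ij}(w).$$

Hence the old block of $\sigma^2\Phi(W)$ is

$$-c_1(\beta+b)\rho\,\Psi(w)+\frac bkN(w),\qquad N(w)=\sum_{i,j}K_{ij}(w)A_{ij},$$

where $c_1>0$ does not depend on $\sigma$ and $A_{ij}$ is restricted to the old coordinates. This block is $O(\rho)$, while the new block tends to a negative definite matrix. For large $\sigma$, ISM therefore selects $V$ and the bottom eigenvector of the old block.

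Let $w$ be an iterate from Theorem 1. By the symmetries of $\nu$, there is a scalar $n(w)$ such that $N(w)-n(w)I$ is block diagonal and vanishes outside the current block and in. Since $N(w)=N(0)+O(\rho)$ uniformly in $w$, this difference is at least $-O(\rho)$ on in. It is $O(\rho)$ on the current block when that block is not in.

The term $N(w)$ thus has three effects on $\Psi(w)$:

- It shifts all eigenvalues by a common amount.
- It raises the in entry by at most $O(\rho)$.
- It changes the current block, if this is not in, by $O(\rho)$.

By Appendices B and C, every comparison between the winning block and another block has a fixed positive margin whenever one of the two is the current block or in. All other blocks are unchanged. For large $\sigma$, the last column therefore follows exactly the orbit of Theorem 1. ∎

## Appendix F. Proof for Lemma 5

Here $O(\cdot)$ hides factors polynomial in $|C|\bar\sigma$ and, before expectations are taken, in $|t|$. Appended coordinates do not affect these factors, since $G$ does not depend on them.

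Suppose first that $B$ is a layer, with reference coordinate $u$. Put

$$R(\xi)=Q^B(\sin\xi_B),\qquad \varphi(\xi)=\langle\xi_{B^+},R(\xi)\rangle .$$

The terms of $p$ that belong to other layers have degree at least six in the coordinates outside $B$. So $p(S)-\varphi$ vanishes to third order on $\mathbb R^B$, and $G-\varphi^2$ vanishes there to fourth order. The Hessian of $G-\varphi^2$ at $tw$ is thus $O(|e|^2)$.

The matrix $\frac12\nabla^2\varphi^2$ at $tw$ has three kinds of nonzero blocks:

- The $(B^+,B^+)$ block is $RR^T$.
- The $(B,B^+)$ block and its transpose are $O(|e_{B^+}|)$.
- The $(B,B)$ block is $O(|e|^2)$.

All nonzero entries of $b$ are equal, so $\sin(tb/|b|)$ lies on the line $\mathbb Rb$. Therefore $\sin(tw_B)$ is within $|t||e|$ of that line, and (3) gives

$$R(tw)=\sin^6(tw_u)\,b'+O(|e|^2).$$

Write $\bar w=b'/|b'|$. Taking expectations,

$$\Psi_0(w)=\theta\,\bar w\bar w^T+E+O(|e|^2),\qquad \theta=|b'|^2\sigma^2\,\mathbb E\sin^{12}(tw_u). \tag{6}$$

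Here $E$ has only $(B,B^+)$ and $(B^+,B)$ blocks, and $\|E\|=O(|e_{B^+}|)$. For $K$ large enough, $w_u\ge1/(2|b|)$, so $1/\theta=O(1)$.

If $b=e_{\rm out}$, then $p(S)$ vanishes to sixth order on $\mathbb Re_{\rm out}$. In that case (6) holds with $E=0$ and

$$\theta=\sigma^2\big(e^{-2\rho w_{\rm out}^2}-e^{-8\rho w_{\rm out}^2}\big)\ge w_{\rm out}^2/8 .$$

For symmetric $Z$ with $\|Z\|\le\theta/4$, the top eigenvector of $\theta\bar w\bar w^T+Z$ equals $\bar w+\theta^{-1}(I-\bar w\bar w^T)Z\bar w$, up to an error of at most a constant times $\|Z\|^2/\theta^2$. For $K$ large enough, this applies to $\Psi_0(w)+\Delta$ and gives

$$e'=\theta^{-1}E\bar w+O(|e|^2+\eta_0).$$

The first term is supported on $B$ and is $O(|e_{B^+}|)$. Both bounds follow on enlarging $K$. ∎
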